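# FINITE-SCALE CERTIFICATES OF LOCAL MODEL COMPLEXITY WITH COMPLEX LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks that fit equally well can differ greatly in local structure, and singular learning theory measures the difference by the local learning coefficient (LLC) $\lambda$. Existing guarantees for measuring it are asymptotic and assert nothing about any one measurement. We prove that a single finite-scale measurement certifies a lower bound on the LLC, provided that the weights are perturbed by *complex* Gaussian noise. Our main result is a sharp inequality: the mean increase in loss is at most the noise variance times the mean sum of the largest $2\lambda$ eigenvalues of the Gauss–Newton matrix. It holds at every localization strength and in every dimension, contains no unknown constant, and needs neither a temperature nor a Markov chain. For polynomial models it yields confidence bounds from a number of network evaluations that does not depend on the number of parameters. We also determine, within a factor of two and for every polynomial model, how much complexity can be certified at finite precision. The answer is the complex log canonical threshold. A second certificate, valid at every temperature, is asymptotically optimal within this factor. For quadratic models the spectral certificate, with a suitable localizer, is already optimal within an absolute constant.

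## 1 INTRODUCTION

Deep neural networks have many parameter values that represent the same function, and their losses are often flat to high order. Parameter count and curvature therefore describe a learned solution poorly. Singular learning theory (SLT) replaces them by the LLC, the exponent with which low-loss volume shrinks around the solution (Watanabe, 2009; Lau et al., 2025).

The LLC is usually estimated from a Gibbs distribution with inverse temperature $t$ and a Gaussian localizer of strength $\gamma$. Anonymous (2027) proved that the population measurement converges to the LLC when

$$\gamma_t/\log t\to\infty,\qquad \log\gamma_t/\log t\to0, \tag{1}$$

and that neither condition can be dropped. Their network experiments run at $t\approx145$, where two admissible schedules give $176.3$ and $89.6$ at the same checkpoint. The theorem relates neither number to the LLC. They leave open the construction of finite-scale certificates that do not use resolved exponents, and the treatment of data-dependent localizers.

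This study asks what a finite measurement can prove about the LLC. The real loss can hide a large drop in complexity below any given resolution. We show that such a drop always leaves a trace at complex parameter values, at every scale. Our contributions are as follows.

- **Spectral certificate.** We prove a sharp Gaussian Poincaré inequality in which only $2\lambda$ eigenvalues appear (Theorem 1). It bounds the LLC from below under any Gaussian localizer, including a data-dependent one.
- **Limits of certification.** We identify the largest certifiable lower bound within a factor of two and give a free-energy certificate that attains this accuracy (Theorems 3 and 4). For quadratic models the spectral certificate loses only a constant factor (Theorem 5).
- **Error control.** We account for finite data, an inexact center and Monte Carlo error without a mixing assumption (Proposition 6).

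## 2 Related Work

**SLT and LLC.** Exact coefficients are known for particular architectures, including reduced-rank regression and deep linear networks (Aoyagi & Watanabe, 2005; Lehalleur & Rimányi, 2024). Recent work revisits reduced-rank regression through complex jet schemes (arXiv:2612.21638) and computes coefficients exactly in two variables (Sergeant-Perthuis et al., 2026). These methods need the exact algebraic form of the singularity. The standard model-agnostic lower bound is half the Hessian rank (see Lžičař, 2026), which ignores all higher-order directions.

**LLC estimation.** Sampling estimators scale to large networks (Lau et al., 2025), but the usual convergence theory for their samplers does not cover degenerate losses (Hitchcock & Hoogland, 2025). Fisher spectra have been proposed as cheap diagnostics of singular structure (Shirodkar & Narayanan, 2026). We prove an inequality between such a spectrum and the LLC.

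**Complex thresholds.** The complex log canonical threshold is lower semicontinuous (Demailly & Kollár, 2001). It has sharp lower bounds in terms of multiplicities (Demailly & Pham, 2014), which are themselves infinitesimal invariants. Our proof of Theorem 1 draws on three earlier ideas: contact loci of arcs (Mustață, 2002; Ein et al., 2004), factorization of matrix inner functions (Potapov, 1955), and Klartag's (2018) confinement of a holomorphic martingale to a variety. Klartag's Gaussian waist inequality is the closest precedent. It involves the number of defining equations and does not detect singularity exponents.

Theorem 3 uses the convexity method of Berndtsson (2006) and Berndtsson & Lempert (2016). It is a Gibbs counterpart of the volume bounds of Guan & Zhou (2015), with their Bergman-kernel constant replaced by a measurable mean loss. The scaling argument in Theorem 5 is adapted from the theory of $G$-stable rank (Derksen, 2022).

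In summary, earlier work gives asymptotic consistency or exact algebraic computation. To our knowledge, Theorem 1 is new both as a statement about the LLC and as an inequality for complex thresholds.

## 3 Problem Setup

**Residual and excess loss.** Let $\varphi(x;w)$ be a predictor that is analytic in $w\in\mathbb R^d$. For a target $w^*$ and inputs $x_1,\dots,x_n$, define

$$f(w)\triangleq n^{-1/2}\big(\varphi(x_i;w^*+w)-\varphi(x_i;w^*)\big)_{i\le n},\qquad K\triangleq\|f\|^2. \tag{2}$$

The population counterpart is $K_{\rm pop}(w)\triangleq\mathbb E_X\|\varphi(X;w^*+w)-\varphi(X;w^*)\|^2$. In well-specified regression, with $w^*$ a population minimizer, this is the excess squared loss. Section 4 treats an arbitrary *residual*, meaning a nonzero real-analytic germ $f:(\mathbb R^d,0)\to(\mathbb R^p,0)$. Section 5 returns to $K_{\rm pop}$.

**Real and complex thresholds.** Extend $f$ holomorphically and put

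$$K(z)\triangleq\textstyle\sum_i|f_i(z)|^2,\qquad J(z)\triangleq Df(z),\qquad G(z)\triangleq J(z)^*J(z).$$

Thus $G$ is the Gauss–Newton matrix. The pointwise LLC $\lambda=\lambda(f)$ is the supremum of all $s$ for which $K^{-s}$ is integrable near $0$ in $\mathbb R^d$. The complex log canonical threshold $c=c(f)$ is the same supremum with $\mathbb C^d$ in place of $\mathbb R^d$. It is standard that

$$c\le2\lambda; \tag{3}$$

see Appendix B. Every lower bound on $c$ is therefore a lower bound on twice the real LLC.

**Complex localizer.** Let $\xi\in\mathbb C^d$ have density proportional to $e^{-\gamma\|z\|^2}$. Both thresholds are unchanged when $f$ is replaced by $Mf(A\,\cdot)$ with $A$ and $M$ real and invertible. Our results thus cover every localizer covariance and every weighting of the outputs.

**Example 1** (Hidden loss of complexity)**.** The scalar residual $\sum_iw_i^2$ has LLC $d/4$. For every $\delta\ne0$, the residual $\sum_iw_i^2+\delta w_1$ has LLC $1/2$. At fixed $(t,\gamma)$, their localized measurements coincide in the limit $\delta\to0$.

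**Certification problem.** A bound inferred at finite precision must also hold for models too close to be distinguished. These include models in which an apparently unused parameter has a very weak effect. Let $f$ be a polynomial residual. A *padding* of $f$ appends finitely many unused parameters and zero outputs. We call $b$ a *stable lower bound* if every padding has a neighborhood, among polynomial residuals of no larger degree, on which $\lambda\ge b$. The supremum of such $b$ is the *certifiable complexity* $\lambda_{\rm st}(f)$. Our goal is to determine $\lambda_{\rm st}$ and to approach it by explicit measurements.

## 4 Finite-Scale Certificate Theory

**Spectral certificate.** For a Hermitian matrix $H$ and real $r\ge0$, define

$$S_r(H)\triangleq\max\{\operatorname{tr}(WH):0\preceq W\preceq I,\ \operatorname{tr}W\le r\}.$$

For $H\succeq0$, this is the sum of the $\lfloor r\rfloor$ largest eigenvalues plus the fraction $r-\lfloor r\rfloor$ of the next one. Let $(\xi_\tau)_{0\le\tau\le1}$ be a complex Brownian motion from $0$, scaled so that $\xi_1=\xi$.

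**Theorem 1** (Spectral certificate)**.** *Let $f$ be an entire residual, for example a polynomial. For every $\gamma>0$ with $\mathbb E\operatorname{tr}G(\xi)<\infty$,*

$$\gamma\,\mathbb EK(\xi)\ \le\ \int_0^1\mathbb E\,S_c\big(\mathbb E[G(\xi)\mid\xi_\tau]\big)\,d\tau\ \le\ \mathbb E\,S_c(G(\xi))\ \le\ \mathbb E\,S_{2\lambda}(G(\xi)). \tag{4}$$

*Consequently, $\lambda\ge r_\gamma/2$, where $r_\gamma\triangleq\min\{r:\mathbb E\,S_r(G(\xi))\ge\gamma\,\mathbb EK(\xi)\}$.*

**Remark.** The certificate counts how many eigenvalues are needed to account for the mean loss. With $d$ in place of $2\lambda$, it reduces to the Gaussian Poincaré inequality. As $\gamma\to\infty$, it recovers the Hessian-rank bound, and it remains informative when the Hessian vanishes. Complex noise is essential: with real noise, $f(w)=w^2$ and $\gamma=1$, the two outer terms of Eq. (4) would be $3$ and $2$.

**Example 2** (Equality at every scale)**.** For $f(w)=w^P$ we have $c=2\lambda=1/P$ and $\mathbb EG=P\gamma\,\mathbb EK$. Hence $r_\gamma=2\lambda$ for every $\gamma$. This is the family that Anonymous (2027) use to show that strong localization drives the usual measurement to zero.

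The proof runs a heat flow on a variety of polynomial arcs along which $f$ vanishes to a high order $m$. The variety has codimension at most about $cm$. We choose its tangent directions so that, on the unit circle, the constraint is invisible and the flow is the ordinary heat flow. Just inside the circle, the constraint slows the diffusion in a total of $c$ directions. Meanwhile, vanishing to order $m$ forces the loss to fall at a definite rate. Comparing the two effects gives Eq. (4).

**Corollary 2** (Moment certificates)**.** *Under the assumptions of Theorem 1,*

$$2\lambda\ \ge\ c\ \ge\ e_\gamma(f)\triangleq\frac{\gamma^2(\mathbb EK)^2}{\mathbb E\operatorname{tr}G^2}.$$

*If $f$ is homogeneous of degree $P$ and $\eta^2\triangleq d\,\mathbb E\operatorname{tr}G^2/(\mathbb E\operatorname{tr}G)^2-1$, then*

$$\frac d{2P}\big(1-\eta\sqrt P\big)\le\lambda\le\frac d{2P}.$$

**Free-energy certificate.** The next result applies to every analytic residual. Let $f$ be holomorphic on $\Omega=\{\|z\|<R\}$, where $0<R\le\infty$, and let $\mu_\gamma$ be the law of $\xi$ conditioned on $\Omega$. Put

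$$\bar K_\gamma\triangleq\int K\,d\mu_\gamma,\qquad F(t,\gamma)\triangleq-\log\int e^{-tK}d\mu_\gamma .$$

The derivative $\partial F/\partial\log t$ is the usual localized measurement, applied to the complexified model.

**Theorem 3** (Free-energy certificate)**.** *For all $t,\gamma>0$ with $\bar K_\gamma<\infty$,*

$$2\lambda\ \ge\ c\ \ge\ \widehat c(t,\gamma)\triangleq\sup_{0<t_0<t}\frac{F(t,\gamma)-t_0\bar K_\gamma}{\log(t/t_0)}.$$

*If $\bar K_\gamma<\infty$ for some $\gamma$ and $\gamma_t$ satisfies Eq. (1), then $\widehat c(t,\gamma_t)\to c$.*

**Remark.** A poor choice of $t$ or $\gamma$ can weaken this certificate but cannot invalidate it. The conditions in Eq. (1) are used only for tightness.

**Limits of certification.** Passing from $\lambda$ to $c$ may appear wasteful. Up to a factor of two, every method must do so.

**Theorem 4** (Certifiable complexity)**.** *Every polynomial residual satisfies*

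$$c/2\ \le\ \lambda_{\rm st}\ \le\ \min\{c,\lambda\}.$$

*In addition:*

1. *After padding with zero outputs, $f$ is a limit of residuals with LLC $d/2$. No smaller upper bound is stable.*
2. *The residuals $w\otimes w$ and $\sum_iw_i^2$ have the same real loss, but their certifiable complexities are $d/4$ and at most $1/2$.*

**Remark.** By part 2, no function of the real localized partition function, or of its response diagnostics, can approximate $\lambda_{\rm st}$ within a dimension-independent factor.

**Adapted localizers.** The moment certificate can be optimized over localizers and output weights. For quadratic models, which include matrix factorization and matrix sensing at any solution, this suffices.

**Theorem 5** (Completeness for quadratic models)**.** *If $f$ has degree at most two, then*

$$c/18\ \le\ \sup_{A\in GL_d(\mathbb R),\,M\in GL_p(\mathbb R)}e_1\big(Mf(A\,\cdot)\big)\ \le\ c .$$

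**Limitation and future perspective.** The results concern losses of the form in Eq. (2) and do not cover misspecified excess losses. A residual that is not entire can be handled by Theorem 3. Alternatively, Theorem 1 applies to its degree-$P$ Taylor polynomial, at an additive cost $d/(P+1)$ in $c$ (Appendix B). Evaluating $F$ still requires a sampler, whose error we do not bound. We do not know whether Theorem 5 has an analogue in higher degree, or whether the factor two in Theorem 4 can be reduced.

## 5 Numerical Method

Draw $\xi$ and an independent standard complex Gaussian vector $\xi'$. Record $K(\xi)$ and $\|G(\xi)\xi'\|^2$, whose means are $\mathbb EK$ and $\mathbb E\operatorname{tr}G^2$. Each draw costs one forward pass, one Jacobian-vector product and one backward pass, in complex arithmetic. Estimate the two means by medians of block averages, and substitute them into $e_\gamma$ to obtain $\widehat e$.

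**Proposition 6** (Empirical, centering and numerical errors)**.**

1. *Suppose that $\varphi$ is jointly continuous, and holomorphic in $w$, on $\operatorname{supp}(X)$ times a complex neighborhood of $w^*$. Suppose that $K_{\rm pop}$ is analytic near $0$. For all $x_1,\dots,x_n\in\operatorname{supp}(X)$, the LLC of $K_{\rm pop}$ is at least the LLC of the residual in Eq. (2).*
2. *Let $f$ and $\tilde f$ satisfy the assumptions of Theorem 1. Then $\lambda(\tilde f)>r/2$ whenever the measurements of $f$ satisfy*
$$(\gamma\,\mathbb EK)^{1/2}-(\mathbb ES_r(G))^{1/2}>2\big(\mathbb E\|Df-D\tilde f\|_{\rm F}^2\big)^{1/2}.$$
3. *Let $f$ have degree at most $P$, and let $\epsilon,\delta\in(0,1)$. With $\lceil8\log(2/\delta)\rceil$ blocks of $\lceil4\cdot81^P/\epsilon^2\rceil$ draws, $\lambda\ge(1-3\epsilon)\widehat e/2$ with probability at least $1-\delta$.*

**Remark.** Part 1 is deterministic, so the target, inputs and localizer may all depend on the data. Part 2 applies when $f$ is centered at a trained parameter and $\tilde f$ at a nearby exact solution. The number of draws in part 3 does not depend on $d$, $p$, $\gamma$ or the singularity.

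## 6 Known-Truth Calculations

The following checks are analytic. We report no numerical experiments.

**A model with a remote competitor.** Anonymous (2027) test $K=(w_1+1)^2(w_1-1)^4/16+w_2^4$ at $(-1,0)$, where $\lambda=3/4$. In centered coordinates, $f=(x-x^2+x^3/4,\ y^2)$. Give $x$ and $y$ complex variances $a=4\times10^{-5}$ and $b=10^{-3}$. After standardization, $G$ has eigenvalues $g_1=a|1-2x+3x^2/4|^2$ and $g_2=4b|y|^2$, and

$$\mathbb EK=a+2a^2+\tfrac38a^3+2b^2,\qquad \mathbb Eg_1=a+4a^2+\tfrac98a^3.$$

For $\theta\in[0,1]$ we have $S_{1+\theta}(G)\le g_1+\theta g_2+(g_2-g_1)_+$. The variable $g_2$ is exponential with mean $4b^2$ and is independent of $g_1$. Hence $\mathbb ES_{1+\theta}(G)\ge\mathbb EK$ requires

$$\theta\ge\frac12-\frac{2a^2+\frac34a^3}{4b^2}-\mathbb E\,e^{-g_1/(4b^2)}.$$

Outside an event of probability $e^{-62.5}$, we have $|x|\le0.05$ and thus $g_1/(4b^2)\ge8$. The right side therefore exceeds $0.498$. One localizer certifies $\lambda>0.749$.

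**Rank-one symmetric factorization.** Take $f=w\otimes w$, $d\ge3$ and $\gamma=1$. The eigenvalues of $G$ are $4\|z\|^2$ once and $2\|z\|^2$ otherwise. For $1\le r\le d$, $\mathbb ES_r(G)=2(r+1)d$, while $\mathbb EK=d(d+1)$. Theorem 1 certifies $\lambda\ge(d-1)/4$. The true value is $d/4$, and the Hessian-rank bound is $0$.

**Reduced-rank regression.** Let $f=BA$ at the origin, where $B$ is $N\times H$, $A$ is $H\times N$ and $H\le N$. Here $JJ^*X=BB^*X+XA^*A$. At $\gamma=1$ this gives $\mathbb E\operatorname{tr}G=2N^2H$ and $\mathbb E\operatorname{tr}G^2=2N^2H(N+2H)$, so $\eta^2=2H/N$. Corollary 2 certifies

$$\lambda\ge\tfrac12NH\big(1-2\sqrt{H/N}\big).$$

The exact value is $NH/2-H^2/8$, plus $1/8$ for odd $H$ (Aoyagi & Watanabe, 2005). The certificate is asymptotically exact as $H/N\to0$.

## 7 Conclusion

A finite localized measurement can prove a lower bound on the LLC once it is made with complex perturbations. The bound needs no admissible schedule, no resolved exponents and, in its spectral form, no posterior sampling. Within a factor of two, the complex threshold is all that a finite-precision method can certify.

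## A NOTATION

For a smooth real function $\phi$ on $\mathbb C^d$, the complex Hessian $\mathsf H\phi$ is the Hermitian matrix defined by

$$b^*\,\mathsf H\phi(z)\,b=\partial_\zeta\partial_{\bar\zeta}\,\phi(z+\zeta b)\big|_{\zeta=0}.$$

Thus $\mathsf HK=G$. We put $\Delta\triangleq\operatorname{tr}\mathsf H$. For $\gamma=1$, the semigroup $T_\tau\phi(z)\triangleq\mathbb E\phi(z+\xi_\tau)$ has generator $\Delta$.

The space of $\mathbb C^d$-valued polynomials in $s$ of degree at most $m$ is $\mathcal A_m$. For $a\in\mathcal A_m$, $\|a\|^2$ is the mean of $\|a(s)\|^2$ over $|s|=1$.

The function $S_r$ is convex and nonnegative. It is $\sqrt r$-Lipschitz in the Frobenius norm, because every admissible $W$ has $\|W\|_{\rm F}^2\le\operatorname{tr}W\le r$.

## B RESOLVED LOCAL GEOMETRY

We use Hironaka's principalization theorem in the following form (Bierstone & Milman, 1997). There is a proper holomorphic map $g$ from a complex manifold onto a neighborhood of $0\in\mathbb C^d$ that is an isomorphism away from $f^{-1}(0)$. Each point of $g^{-1}(0)$ is the origin of coordinates $u$ in which

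$$f\circ g=u^k\cdot(\text{nonvanishing holomorphic vector}),\qquad\det Dg=u^h\cdot(\text{unit}).$$

Integrating monomials shows that $c$ is the minimum of $(h_j+1)/k_j$ over these points and over all $j$ with $k_j>0$. The map $g$ can be chosen to be defined over $\mathbb R$, and $2\lambda$ is then the same minimum over real points. This proves Eq. (3). For the rest of the paper, we fix a complex chart with

$$g(0)=0,\qquad c=(h_1+1)/k_1. \tag{5}$$

We also use standard properties of $c$ (Demailly & Kollár, 2001). It depends only on the ideal generated by $f$, increases with that ideal, and is subadditive under sums of ideals. An ideal generated by $N$ germs that vanish at $0$ has $c\le N$. The $(P+1)$st power of the maximal ideal has threshold $d/(P+1)$. Hence the Taylor polynomial $f_{\le P}$ satisfies $c(f_{\le P})\le c(f)+d/(P+1)$.

## C PROOF OF THE SPECTRAL CERTIFICATE

We construct a variety of arcs, choose a tangent frame that is unitary on the unit circle, and apply a minimum principle.

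**Arcs of high contact.** The first lemma converts the threshold into a codimension.

**Lemma C.1** (Arc variety)**.** *For every $r>c$ there are $m\ge1$, an irreducible algebraic variety $V\subset\mathcal A_m$ containing $0$, and a polynomial $\chi$ on $\mathcal A_m$ that does not vanish identically on $V$, with the following properties.*

1. *Every $a\in V$ satisfies $a(0)=0$ and $f(a(s))=O(s^m)$.*
2. *Every $a\in V^\circ\triangleq V\cap\{\chi\ne0\}$ is a smooth point of $V$. For each such $a$ there is a $\mathbb C[s]$-module $L$ with $s^m\mathbb C[s]^d\subset L\subset\mathbb C[s]^d$, of codimension at most $rm$, such that $L\cap\mathcal A_m\subset T_aV$.*

*Proof.* Use the chart in Eq. (5). For an integer $q\ge1$, put $m=qk_1$ and $E(s)=\operatorname{diag}(s^q,s,\dots,s)$. For $\alpha\in\mathcal A_{m-1}$ and $v\in\mathbb C^d$, define

$$\Phi(\alpha,v)\triangleq\big[g(E(s)\alpha(s))\big]_{<m}+s^mv,$$

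where the bracket truncates a Taylor series. Because $E(0)=0$, the map $\Phi$ is polynomial. Let $V$ be the Zariski closure of its image. It is irreducible and contains $\Phi(0,0)=0$.

Every $a$ in the image has $a(0)=0$. Since $u_1^{k_1}$ divides $f\circ g$, it also has $f(a(s))=O(s^m)$. Together these conditions are polynomial equations in the coefficients of $a$, so they hold on $V$. This proves part 1.

Restrict $\Phi$ to the dense open set where all $\alpha_j(0)\ne0$. By Chevalley's theorem, the image of this set contains a nonempty Zariski-open subset of $V$. Shrink that subset to one of the form $V\cap\{\chi\ne0\}$ inside the smooth locus.

Write $a\in V^\circ$ as $\Phi(\alpha,v)$ with all $\alpha_j(0)\ne0$, and put $N(s)\triangleq Dg(E\alpha)\,E$. The differential of $\Phi$ sends $(\beta,v')$ to $[N\beta]_{<m}+s^mv'$. Its image lies in $T_aV$ and equals $L\cap\mathcal A_m$, where

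$$L\triangleq\big(N\,\mathbb C[[s]]^d+s^m\mathbb C[[s]]^d\big)\cap\mathbb C[s]^d.$$

By the Smith normal form, the codimension of $L$ is at most

$$\operatorname{ord}_s\det N=q(h_1+1)+\sum_{j\ge2}(h_j+1)=cm+\sum_{j\ge2}(h_j+1).$$

This is at most $rm$ when $q$ is large. □

**Lemma C.2** (Unitary frame)**.** *Let $L$ be a $\mathbb C[s]$-module with $s^m\mathbb C[s]^d\subset L\subset\mathbb C[s]^d$. There is a $d\times d$ matrix polynomial $B$ of degree at most $m$, with columns in $L$, such that for $|s|=1$,*

$$BB^*=I,\qquad0\preceq sB'B^*\preceq mI,\qquad\operatorname{tr}(sB'B^*)=\operatorname{codim}L.$$

*Proof.* We use induction on $m$. For $m=0$, take $B=I$. Otherwise, let $\Pi$ be the orthogonal projection with kernel $L(0)\triangleq\{b(0):b\in L\}$, and put $B_1\triangleq I-\Pi+s\Pi$. The module $B_1\mathbb C[s]^d=\{b:\Pi b(0)=0\}$ contains $L$ and has codimension $\operatorname{rank}\Pi$. Hence $L_1\triangleq B_1^{-1}L$ is a submodule of $\mathbb C[s]^d$ of codimension $\operatorname{codim}L-\operatorname{rank}\Pi$.

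We claim that $s^{m-1}B_1e\in L$ for every $e\in\mathbb C^d$. If $\Pi e=e$, this vector is $s^me\in L$. If $e=b(0)$ with $b\in L$, it is $s^{m-1}e$, which differs from $s^{m-1}b$ by a multiple of $s^m$. The claim follows by linearity. Therefore $L_1\supset s^{m-1}\mathbb C[s]^d$.

Let $\tilde B$ be the matrix for $L_1$ given by induction, and put $B=B_1\tilde B$. On the unit circle $B_1$ is unitary, and

$$sB'B^*=\Pi+B_1(s\tilde B'\tilde B^*)B_1^*.$$

All three properties follow. □

**Minimum principle.** The frame need not depend continuously on the arc, because we use it at only one point.

*Proof of Theorem 1.* By rescaling we may take $\gamma=1$. Fix $r>c$, and take $m$, $V$ and $\chi$ from Lemma C.1. Suppose first that $f$ is a polynomial of degree $P$.

*Step 1: a comparison function.* Fix $\epsilon>0$. Mollifying $S_r$ gives a smooth function $\tilde S$ with $S_r\le\tilde S\le S_r+\epsilon$ and with bounded derivatives of every positive order. Define

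$$U(\cdot,\tau)\triangleq T_\tau K,\qquad Y(\cdot,\tau)\triangleq\int_0^\tau T_{\tau-\sigma}\big[\tilde S(\mathsf HU(\cdot,\sigma))\big]\,d\sigma .$$

The function $U$ is a polynomial, and $Y$ is smooth and nonnegative. They satisfy

$$(\partial_\tau-\Delta)U=0,\qquad(\partial_\tau-\Delta)Y=\tilde S(\mathsf HU).$$

For $a\in\mathcal A_m$, let $\langle\phi\rangle_\rho$ denote the mean of $\phi(a(s))$ over $|s|=\rho$. Put

$$\Psi(a,\tau)\triangleq\frac1{2m}\,\partial_\rho\langle U\rangle_\rho\Big|_{\rho=1}-\langle U\rangle_1+\langle Y\rangle_1 .$$

For $a\in V$, write $f(a(s))=\sum_{j\ge m}y_js^j$. Then $\langle K\rangle_\rho=\sum_{j\ge m}\|y_j\|^2\rho^{2j}$, so

$$\Psi(a,0)=\sum_{j\ge m}(j/m-1)\|y_j\|^2\ge0. \tag{6}$$

*Step 2: a differential inequality.* Fix $a\in V^\circ$. Lemmas C.1 and C.2 give a matrix $B$ whose columns $b_1,\dots,b_d$ lie in $T_aV$ and have norm one. On the unit circle, $W\triangleq sB'B^*/m$ satisfies $0\preceq W\preceq I$ and $\operatorname{tr}W\le r$. With $B$ held fixed, define

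$$\mathcal L\Theta(a)\triangleq\sum_{i=1}^d\partial_\zeta\partial_{\bar\zeta}\,\Theta(a+\zeta b_i)\big|_{\zeta=0}.$$

For smooth $\phi$, the quantity $\mathcal L\langle\phi\rangle_\rho$ is the mean of $\operatorname{tr}\big(B(s)B(s)^*\,\mathsf H\phi(a(s))\big)$ over $|s|=\rho$. At $\rho=1$ we have $BB^*=I$ and

$$\partial_\rho(BB^*)=sB'B^*+(sB'B^*)^*=2mW.$$

Therefore $\mathcal L\langle\phi\rangle_1=\langle\Delta\phi\rangle_1$, and at $\rho=1$,

$$\mathcal L\,\partial_\rho\langle U\rangle_\rho=\partial_\rho\langle\Delta U\rangle_\rho+2m\operatorname*{mean}_{|s|=1}\operatorname{tr}(W\,\mathsf HU).$$

Here and below, $\mathsf HU$ is evaluated at $(a(s),\tau)$. The equations for $U$ and $Y$ now give

$$(\partial_\tau-\mathcal L)\Psi=\operatorname*{mean}_{|s|=1}\big[\tilde S(\mathsf HU)-\operatorname{tr}(W\,\mathsf HU)\big]\ge0. \tag{7}$$

*Step 3: excluding infinity and the singular locus.* Put $\nu=P+1$, $\Xi(a)=(1+\|a\|^2)^\nu$ and $\kappa=d\nu^2+1$. Direct differentiation gives $\mathcal L\Xi\le d\nu^2\Xi$. Multiply $\chi$ by a small constant so that $\log|\chi|^2\le\Xi$ everywhere. For $\delta>0$, define on $V^\circ\times[0,1]$

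$$\Psi_\delta\triangleq\Psi+\delta\big(e^{\kappa\tau}\Xi-\log|\chi|^2\big).$$

Since $Y\ge0$, we have $\Psi\ge-C(1+\|a\|)^{2P}$. Thus $\Psi_\delta\to\infty$ as $\|a\|\to\infty$ or $\chi(a)\to0$, and $\Psi_\delta$ attains its minimum at some $(a,\tau)$.

Suppose that $\tau>0$. Then $\partial_\tau\Psi_\delta\le0$ at this point. Take the frame $B$ at $a$. Each $b_i$ is the velocity of a holomorphic curve in the manifold $V^\circ$ through $a$. Along a holomorphic curve, $\partial_\zeta\partial_{\bar\zeta}$ of a smooth function depends only on the position and velocity of the curve. Minimality therefore gives $\mathcal L\Psi_\delta\ge0$. However, $\log|\chi|^2$ is pluriharmonic where $\chi\ne0$, so Eq. (7) gives

$$(\partial_\tau-\mathcal L)\Psi_\delta\ge\delta e^{\kappa\tau}\Xi>0.$$

This is a contradiction. The minimum is thus attained at $\tau=0$, and it is nonnegative by Eq. (6). Letting $\delta\to0$ shows that $\Psi\ge0$ on $V^\circ\times[0,1]$.

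*Step 4: evaluation at the constant arc.* A nonempty Zariski-open subset of an irreducible complex variety is dense in the Euclidean topology. Hence $\Psi(0,1)\ge0$, which says that $U(0,1)\le Y(0,1)$. We have $U(0,1)=\mathbb EK(\xi)$ and

$$\mathsf HU(\xi_{1-\sigma},\sigma)=T_\sigma G(\xi_{1-\sigma})=\mathbb E[G(\xi)\mid\xi_{1-\sigma}].$$

Letting $\epsilon\to0$ yields

$$\mathbb EK(\xi)\le\int_0^1\mathbb E\,S_r\big(\mathbb E[G(\xi)\mid\xi_\tau]\big)\,d\tau. \tag{8}$$

Now let $f$ be entire. Its Taylor polynomials of degree at least $m$ satisfy part 1 of Lemma C.1 with the same $V$, so they satisfy Eq. (8). Monomials are orthogonal under the complex Gaussian. The moment assumption therefore makes these polynomials and their Jacobians converge in $L^2$, and their Gauss–Newton matrices converge in $L^1$. Since $S_r$ is Lipschitz, Eq. (8) passes to the limit.

Letting $r\downarrow c$ gives the first inequality of Eq. (4). The second is Jensen's inequality, and the third follows from Eq. (3). □

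*Proof of Corollary 2.* The first claim follows from $S_c(G)\le\sqrt c\,\|G\|_{\rm F}$ and the Cauchy–Schwarz inequality.

For homogeneous $f$, the bound $K\le C\|w\|^{2P}$ gives $c\le2\lambda\le d/P$. Orthogonality of monomials gives $\mathbb E\operatorname{tr}G=P\gamma\,\mathbb EK$. Put $\bar g=\mathbb E\operatorname{tr}G/d$, so that $\mathbb E\|G-\bar gI\|_{\rm F}^2=d\bar g^2\eta^2$. Since $S_c(G)\le c\bar g+\sqrt c\,\|G-\bar gI\|_{\rm F}$, Theorem 1 gives

$$d/P\le c+\eta\sqrt{cd}\le2\lambda+\eta d/\sqrt P .$$

Rearranging proves the claim. □

## D FREE ENERGY, OPTIMALITY AND ERROR CONTROL

**Free energy.** We use Theorem 1.1 of Berndtsson (2006). Let $\psi(\zeta,z)$ be plurisubharmonic on a pseudoconvex domain. Let $\mathcal B_\zeta$ be the Bergman kernel of the holomorphic functions on the slice at $\zeta$ that are square integrable against $e^{-\psi(\zeta,\cdot)}$. Then $\log\mathcal B_\zeta(z,z)$ is plurisubharmonic in $(\zeta,z)$ or identically $-\infty$.

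*Proof of Theorem 3.* Define

$$b(\ell)\triangleq-\log\inf\Big\{\int|\phi|^2e^{-e^\ell K}d\mu_\gamma:\ \phi\text{ holomorphic on }\Omega,\ \phi(0)=1\Big\}.$$

Taking $\phi=1$ gives $F(e^\ell,\gamma)\le b(\ell)$.

Consider any $\phi$ for which the integral is finite. Then $\log^+|\phi|^2\le|\phi|^2e^{-e^\ell K}+e^\ell K$ is integrable. The submean inequality on spheres gives $\int\log|\phi|^2d\mu_\gamma\ge0$. Jensen's inequality now yields

$$b(\ell)\le e^\ell\bar K_\gamma. \tag{9}$$

Apply Berndtsson's theorem on $\mathbb C\times\Omega$ with $\psi=\|e^{\zeta/2}f(z)\|^2+\gamma\|z\|^2$. Up to an additive constant, $b(\operatorname{Re}\zeta)=\log\mathcal B_\zeta(0,0)$. A subharmonic function of $\operatorname{Re}\zeta$ is convex, so $b$ is convex.

To bound its slope, fix a small $\epsilon>0$ and let $t=e^\ell\ge1$. In the chart of Eq. (5), consider

$$D_t=\{|u_1|<\epsilon t^{-1/(2k_1)},\ |u_j|<\epsilon\text{ for }j\ge2\}.$$

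On $D_t$, the function $tK\circ g$ is bounded uniformly in $t$, and $g$ is injective outside a null set. The submean inequality on tori gives, for every admissible $\phi$,

$$\int|\phi|^2e^{-tK}d\mu_\gamma\ \ge\ C_1\int_{D_t}|\phi\circ g|^2|u^h|^2du\ \ge\ C_1\int_{D_t}|u^h|^2du=C_2t^{-c},$$

with $C_1,C_2>0$ independent of $t$ and $\phi$. Thus $b(\ell)\le c\ell+O(1)$ as $\ell\to\infty$. By convexity, every secant slope of $b$ is at most $c$, whatever the constants were. With Eq. (9), this gives

$$F(t,\gamma)\le b(\log t_0)+c\log(t/t_0)\le t_0\bar K_\gamma+c\log(t/t_0).$$

For convergence, fix $0<s<c$ and a ball of radius $\rho$ on which $K^{-s}$ is integrable. Use $e^{-x}\le C_sx^{-s}$ inside the ball and a Gaussian tail bound outside it. For $\gamma\ge1$,

$$e^{-F(t,\gamma)}\le C\big(\gamma^dt^{-s}+e^{-\gamma\rho^2/2}\big).$$

Under Eq. (1), it follows that $\liminf F(t,\gamma_t)/\log t\ge s$. Spherical means of $K$ increase with the radius, so $\bar K_\gamma$ is nonincreasing in $\gamma$. Take $t_0=1$ and let $s\uparrow c$. □

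**Optimality.** The upper bound on $\lambda_{\rm st}$ holds because an arbitrarily weak real parameter can act as an imaginary part.

*Proof of Theorem 4.* With $\Omega=\mathbb C^d$, the quantities $F(t,\gamma)$ and $\bar K_\gamma$ are continuous in the coefficients of $f$ and unchanged by padding. By Theorem 3, every number below $c/2$ is therefore a stable lower bound. This part also follows from the semicontinuity theorem of Demailly & Kollár (2001).

The inequality $\lambda_{\rm st}\le\lambda$ is immediate. For $(w,v)\in\mathbb R^{2d}$, put

$$f_\delta(w,v)\triangleq\big(\operatorname{Re}f(w+i\delta v),\ \operatorname{Im}f(w+i\delta v)\big).$$

These real polynomial residuals converge to a padding of $f$ as $\delta\to0$. For $\delta\ne0$, the map $(w,v)\mapsto w+i\delta v$ is a real-linear isomorphism onto $\mathbb C^d$. Hence $\lambda(f_\delta)=c(f)$ by definition, and $\lambda_{\rm st}\le c$.

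For part 1, use the residuals $(f(w),\delta w)$. For part 2, both real losses equal $\|w\|^4$. The residual $w\otimes w$ has $\lambda=d/4$ and complex loss $\|z\|^4$, so $c=d/2$ and $\lambda_{\rm st}=d/4$. The bound for $\sum_iw_i^2$ is Example 1. □

*Proof of Theorem 5.* The upper bound is Corollary 2. For the lower bound, take $\gamma=1$ and consider invertible real $A$ and $M$ of operator norm at most one. Put

$$\mathcal K\triangleq\mathbb E\|Mf(A\xi)\|^2,\qquad\mathcal D\triangleq(\det A\,\det M)^2.$$

Fix $0<\theta<1/3$. We claim that $\mathcal D\le\mathcal K^{\theta c}$ whenever $\mathcal K$ is small enough.

Suppose instead that $\mathcal K\to0$ along a sequence with $\mathcal D>\mathcal K^{\theta c}$. Then $A$ and $M$ together have fewer than $c$ squared singular values below $\mathcal K^\theta$. Let $\Pi_1$ project onto the remaining left singular vectors of $A$, and let $\Pi_2$ project onto the remaining right singular vectors of $M$. Expand $f$ in orthogonal monomials in these singular bases. Each coefficient is multiplied by at most three singular values, so

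$$\mathbb E\|\Pi_2f(\Pi_1\xi)\|^2\le\mathcal K^{1-3\theta}\to0.$$

Along a subsequence the projections converge. Their limits have coranks $i$ and $j$ with $i+j<c$, and they satisfy $\Pi_2f(\Pi_1\,\cdot)\equiv0$. The ideal of $f$ then lies in an ideal generated by $i$ linear forms and $j$ linear combinations of components of $f$. Appendix B gives $c\le i+j$, a contradiction. This proves the claim.

Fix $\epsilon>1/(\theta c)$. By the claim, $\mathcal K/\mathcal D^\epsilon\to\infty$ as $\mathcal D\to0$, so this ratio attains its minimum. Let $\phi=Mf(A\,\cdot)$ at a minimizer, and let $J$ and $G$ now refer to $\phi$. Put $R_1=\mathbb EJ^*J$ and $R_2=\mathbb EJJ^*$. These matrices and $\mathbb E\phi\phi^*$ are real.

For a real unit vector $x$ and small $\sigma\ge0$, the matrix $A(I-\sigma xx^\top)$ is admissible. At $\sigma=0$, Gaussian integration by parts gives $\partial_\sigma\mathcal K=-2x^\top R_1x$, while $\partial_\sigma\log\mathcal D=-2$. Minimality implies $R_1\preceq\epsilon\mathcal KI$. The variation $(I-\sigma yy^\top)M$ likewise gives $\mathbb E\phi\phi^*\preceq\epsilon\mathcal KI$.

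Write $\phi=\phi_1+\phi_2$ in homogeneous parts. Then $R_2=\mathbb E\phi_1\phi_1^*+2\,\mathbb E\phi_2\phi_2^*\preceq2\epsilon\mathcal KI$, and $\operatorname{tr}R_1=\operatorname{tr}R_2\le2\mathcal K$. Since $J$ is affine in $\xi$, Wick's formula gives

$$\mathbb E\operatorname{tr}G^2=\operatorname{tr}R_1^2+\operatorname{tr}R_2^2-\operatorname{tr}G(0)^2\le6\epsilon\mathcal K^2.$$

Thus $e_1(\phi)\ge1/(6\epsilon)$. Let $\theta\uparrow1/3$ and $\epsilon\downarrow3/c$. □

**Error control.** It remains to connect the exact certificates to data and computation.

*Proof of Proposition 6.* For part 1, take a real resolution of $K_{\rm pop}$. In each chart, $K_{\rm pop}\circ g$ is $u^{2k}$ times a positive unit. Put $\psi_x(u)=\varphi(x;w^*+g(u))-\varphi(x;w^*)$. Fix $j$ and all coordinates other than $u_j$. By analyticity, $\|\psi_x\|^2/u_j^{2k_j}$ has a limit in $[0,\infty]$ as $u_j\to0$. By Fatou's lemma, this limit is finite for almost every $x$.

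The $u_j$-derivatives of $\psi_x$ of order below $k_j$ therefore vanish at $u_j=0$ for almost every $x$. They are continuous in $x$ by Cauchy's formula, so they vanish throughout the support. Hence $u^k$ divides every $\psi_{x_i}$. Finitely many charts cover $g^{-1}(0)$, so $K\le CK_{\rm pop}$ near $0$. This gives the inequality between the LLCs.

For part 2, note that $S_r(J^*J)^{1/2}=\max_W\|JW^{1/2}\|_{\rm F}$. Thus $(\mathbb ES_r(G))^{1/2}$ and $(\gamma\,\mathbb EK)^{1/2}$ are seminorms of the residual, and both are at most $(\mathbb E\|J\|_{\rm F}^2)^{1/2}$. By the triangle inequality, $\tilde f$ satisfies $\gamma\,\mathbb E\tilde K>\mathbb ES_r(\tilde G)$. Theorem 1 gives $2\lambda(\tilde f)>r$.

For part 3, we use Gaussian hypercontractivity (Janson, 1997): a vector-valued polynomial $Q$ of degree at most $D$ in Gaussian variables satisfies $\mathbb E\|Q\|^4\le9^D(\mathbb E\|Q\|^2)^2$. Both $f(\xi)$ and $G(\xi)\xi'$ have degree at most $2P$. By Chebyshev's inequality, each block average has relative error above $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, each median has such an error with probability at most $\delta/2$. Outside these two events,

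$$2\lambda\ge e_\gamma\ge\frac{1-\epsilon}{(1+\epsilon)^2}\,\widehat e\ge(1-3\epsilon)\,\widehat e .$$

□
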